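# The Minimax Kullback–Leibler Risk of Nonparametric Pairwise Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise graphical model writes the logarithm of a density on $[0,1]^d$ as a sum of potentials, one for each vertex and each edge of a graph. We study estimation of such a density in Kullback–Leibler loss from $n$ observations, when the potentials have Sobolev smoothness $r>1$ and the graph has $s$ unknown edges. [Janofsky, 2015] bounded the risk of a regularized exponential series estimator on small graphs with bounded marginals.

We first show that a mixture of exponential series has risk $O(dn^{-2r/(2r+1)}+sn^{-r/(r+1)}+s\log d/n)$ on every graph, with no condition on degrees, marginals or covariances. This is the minimax rate whenever consistent estimation is possible.

We then find the risk exactly. It is asymptotic to a sum of $d$ univariate and $s$ bivariate Pinsker bounds, and one estimator attains it without knowing the graph or the smoothness. For bounded marginals, this holds throughout the consistent regime if the maximum degree is $o(n^{\min(r,2)/(2r+2)}/\sqrt{\log n})$. The formula fails on stars of degree much larger than $n^{r/(2r+2)}$, so for $r\le2$ the exponent in the degree condition is sharp.

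# 1 Introduction

A density in many variables can be estimated only if it has structure, and undirected graphical models are a standard way to supply it. Let $G=(V,E)$ be a graph on $V=\{1,\dots,d\}$. A positive density is *pairwise* with respect to $G$ if
$$p(x)\propto\exp\Big\{\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}f_{ij}(x_i,x_j)\Big\}.$$
The unknowns are $d$ functions of one variable and $s=|E|$ functions of two. One may hope that the risk of estimating $p$ is the sum of the risks of $d+s$ low-dimensional problems. The obstacle is that the potentials interact through the normalizing constant.

**Example 1.1 (Stars).** Join a hub $X_0$ to $s$ leaves by the same potential $f$. The density of the hub is proportional to $(\int e^{f(x_0,y)}dy)^s$, which is typically not bounded uniformly in $s$. Now add $\delta u$ to every edge potential. As $\delta\to0$, the resulting Kullback–Leibler divergence is asymptotic to
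$$\frac{\delta^2}2\operatorname{var}\Big[\sum_ju(X_0,X_j)\Big]\ \ge\ \frac{\delta^2s^2}2\operatorname{var}\big[\mathbb E(u(X_0,X_1)\mid X_0)\big].$$
Errors on different edges can therefore reinforce one another.

We show that the risks nevertheless add up to a constant factor on every graph, and that they add exactly until the degrees reach a power of $n$.

## 1.1 Previous Work

[Barron and Sheu, 1991] obtained the Kullback–Leibler rate $n^{-2r/(2r+1)}$ for univariate exponential series. [Stone, 1994] treated log-densities with low-order interactions in fixed dimension, and [Liu et al., 2011] treated forests.

The closest work is [Janofsky, 2015, Section 2.5], where the graph is unknown and grows with $n$. Suppose the $k$th basis function is $O(k^\alpha)$ and the bivariate marginals are bounded above and below. The bound given there for the group-penalized maximum likelihood estimator is
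$$O_p\big(dn^{-2r/(2r+1)}+sn^{-r/(r+1+2\alpha)}\log(dn)\big),$$
provided $d=O(n^{(r-\alpha-1/2)/(2r+1)})$ and $s=O(n^{(r-\alpha-1/2)/(2r+2+4\alpha)})$. It deteriorates on larger graphs. The proof treats the smallest eigenvalue of the covariance of the sufficient statistics as a constant, and no lower bound is given.

Later work identified the exponent of $n$ for factorizable densities in total variation, in fixed dimension [Vandermeulen et al., 2024; Kwon et al., 2025; Fan et al., 2025]. [Fan et al., 2026] give Kullback–Leibler rates for weighted score matching, also in fixed dimension. For growing graphs, minimax rates are known for Gaussian and Ising models [Devroye et al., 2020], for a latent-spin family with univariate Lipschitz channels [Le, 2026], and for bilinear interaction operators between random curves [Li et al., 2026]. These results do not cover general smooth pairwise potentials. Exact constants go back to [Pinsker, 1980]. See [Efroimovich and Pinsker, 1982] for densities in $L_2$ loss and [Xu and Liang, 2010] for Gaussian prediction in Kullback–Leibler loss.

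Several of our tools are known.

- Averaged predictive densities come from [Barron, 1987; Yang and Barron, 1999; Catoni, 2004]. Gaussian priors on log-densities are analyzed in [van der Vaart and van Zanten, 2008].
- [Kakade et al., 2005] compare a Gaussian prior with a Gaussian centered at the target. [Barron et al., 2008] control a normalizing constant by unbiased randomization and Jensen's inequality. Theorem 2.1 combines these devices.
- Sharp adaptation by aggregation appears in [Rigollet and Tsybakov, 2007], and the van Trees proof of Pinsker's bound in [Belitser and Levit, 1995]. Our eigenvalue count follows the spirit of [Kac et al., 1953].

This paper makes three contributions: the minimax rate on arbitrary graphs (Section 2.2.1), the exact risk on graphs of polynomially growing degree, and a threshold in the degree beyond which that exact formula is false (both in Section 2.2.2). All proofs are in Appendix A.

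## 1.2 Notation and Preliminaries

We observe independent $X^1,\dots,X^n$ with density $p$ on $[0,1]^d$, and write $\mathrm{KL}(p\mid q)=\int p\log(p/q)$. A *factor* $S$ of $G$ is a vertex $\{i\}$ or an edge $\{i,j\}$, and $p_S$ is the corresponding marginal density. The maximum degree is $\Delta$.

Let $\phi_k(x)=\sqrt2\cos(\pi kx)$ for $k\in\mathbb N=\{1,2,\dots\}$. For an index $a=(S,k)$ with $k\in\mathbb N^{S}$, put $\phi_a(x)=\prod_{i\in S}\phi_{k_i}(x_i)$, so $|\phi_a|\le2$. With $|\cdot|$ the Euclidean norm, define
$$f_\theta=\sum_a\theta_a\phi_a,\qquad p_\theta=\frac{e^{f_\theta}}{\int e^{f_\theta}},\qquad\|\theta_S\|_r^2=\sum_k|k|^{2r}\theta_{S,k}^2 .$$
Fix $r>1$, $L>0$ and $B\in(1,\infty]$. The condition $r>1$ makes the potentials bounded. Let $\mathcal P(G,B)$ be the set of $p=p_\theta$ with $\theta$ supported on the factors of $G$, such that $\|\theta_S\|_r\le L$ and $p_S\le B$ for every factor. When $B=\infty$, only smoothness is assumed. The minimax risk is
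$$R_n(G,B)=\inf_{\hat q}\sup_{p\in\mathcal P(G,B)}\mathbb E\,\mathrm{KL}(p\mid\hat q),$$
where $\hat q$ may use $G$, $r$, $L$ and $B$.

For $\nu\in\{1,2\}$, let $\gamma_\nu=\int_{\mathbb R_+^\nu}(1-|u|^r)_+^2\,du$. Polar coordinates give
$$\gamma_1=\frac{2r^2}{(r+1)(2r+1)},\quad\gamma_2=\frac{\pi r^2}{4(r+1)(r+2)},\quad\int_{\mathbb R_+^\nu}|u|^r(1-|u|^r)_+\,du=\frac{\nu\gamma_\nu}{2r}.\tag{1.1}$$
Define
$$m_\nu=\Big\lceil\Big(\frac{2rL^2n}{\nu\gamma_\nu}\Big)^{\frac1{2r+\nu}}\Big\rceil,\qquad P_\nu=\frac{(2r+\nu)\gamma_\nu}{4r}\Big(\frac{2rL^2}{\nu\gamma_\nu}\Big)^{\frac\nu{2r+\nu}}.$$
Thus $P_\nu$ is half of Pinsker's constant in dimension $\nu$, and
$$L^2m_\nu^{-2r}\sim\frac{\nu\gamma_\nu}{2r}\,\frac{m_\nu^\nu}n,\qquad L^2m_\nu^{-2r}+\gamma_\nu\frac{m_\nu^\nu}n\sim2P_\nu n^{-\frac{2r}{2r+\nu}}.\tag{1.2}$$
Our results are stated in terms of
$$\Psi=P_1\,d\,n^{-2r/(2r+1)}+P_2\,s\,n^{-r/(r+1)}.$$
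Limits are taken along arbitrary sequences of graphs $G=G_n$, uniformly over $\mathcal P(G,B)$. The constants $c,C>0$ depend only on $r$ and $L$ unless stated otherwise.

# 2 Mixtures of Exponential Series

## 2.1 The Estimators

Given positive densities $q_\omega$, a prior $\Pi$ on $\omega$ and $n$ observations, the *progressive mixture* is
$$\frac1{n+1}\sum_{j=0}^n\frac{\int q_\omega(x)\prod_{i\le j}q_\omega(X^i)\,\Pi(d\omega)}{\int\prod_{i\le j}q_\omega(X^i)\,\Pi(d\omega)}.\tag{2.1}$$
Our priors draw an edge set by including each pair independently with probability $d^{-2}$. They then draw independent Gaussian coefficients $\vartheta_a$ with summable variances. By Fubini's theorem, $p_\vartheta$ is almost surely a well-defined positive density.

**The estimator $\hat p$.** For each factor $S$ of the random graph, draw independent integers $m,j,l$, each equal to $i\in\mathbb N$ with probability $1/(i(i+1))$. Set $\beta=1+j/l$ and draw
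$$\vartheta_{S,k}\sim N\big(0,\ n^{-1}(m/|k|)^{2\beta}\big).$$
Let $\hat p$ be the progressive mixture of the densities $p_\vartheta$.

**The estimator $\tilde p$.** To reach the exact constant, we correct each $p_\vartheta$ before mixing. A tuning vector $\lambda=(\eta,\epsilon,M_1,M_2,\beta)$ has $1/\eta,1/\epsilon,M_1,M_2\in\{3,\dots,n\}$ and $n\beta\in\{n+1,\dots,n^2\}$. There are at most $n^6$ such vectors. For $n\ge21$, split the sample into consecutive parts of sizes $n_1$, $n_2=\lfloor\eta n\rfloor$ and $n_3=\lfloor n/\log n\rfloor$. Put
$$t_{S,k}=(M_{|S|}/|k|)^{2\beta},\qquad w(t)=(1-t^{-1/2})_+,\qquad w(0)=0.$$

1. Given a graph and coefficients $\vartheta$, let the *band* $\mathcal I$ consist of the indices $(S,k)$ of that graph with $\epsilon M_{|S|}<k_i\le M_{|S|}/\epsilon$ for all $i\in S$. Define
$$q=p_\vartheta,\quad\Phi=(\sqrt{t_a}\,\phi_a)_{a\in\mathcal I},\quad\bar\Phi=\Phi-\mathbb E_q\Phi,\quad T_q=\operatorname{cov}_q[\Phi],\quad b=(\vartheta_a/\sqrt{t_a})_{a\in\mathcal I}.$$
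Let $Y$ be the average of $\bar\Phi$ over the first part of the sample. With $T_q^+$ the pseudoinverse, set
$$\hat h=\big\langle w(T_q)(b+T_q^+Y)-b,\ \bar\Phi\big\rangle .$$
Clip $\hat h$ to $[-\eta,\eta]$ to obtain $u$, and let $\hat q_\vartheta$ be the density proportional to $q(1+u)$.
2. On the second part, form the progressive mixture $\tilde p_\lambda$ of the $\hat q_\vartheta$. Use the graph prior above and $\vartheta_a\sim N(0,t_a/(\eta^2n))$.
3. On the third part, form the progressive mixture $\tilde p$ of the $\tilde p_\lambda$, with the uniform prior on $\lambda$.

Neither estimator depends on $G$, $r$, $L$ or $B$.

## 2.2 Main Results

### 2.2.1 Risk Consistency

The first result makes no assumption on $p$.

**Theorem 2.1.** *Let $n,d\ge1$ and let $p$ be any density on $[0,1]^d$. For every graph $G$ with $s$ edges, every $\theta$ supported on its factors, and all numbers $r_S>1$ with $\|\theta_S\|_{r_S}<\infty$,*
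$$\mathbb E\,\mathrm{KL}(p\mid\hat p)\le\mathrm{KL}(p\mid p_\theta)+\frac1n\sum_SC(r_S)\big(1+n\|\theta_S\|_{r_S}^2\big)^{\frac{|S|}{2r_S+|S|}}+\frac{2s\log d+1}n .$$
*The sum is over the factors of $G$, and $C(r_S)$ depends only on $r_S$.*

**Corollary 2.2.** *For every $n$ and every graph $G$,*
$$c\min(1,\Psi)\le R_n(G,\infty)\le C\Psi,\qquad\sup_{p\in\mathcal P(G,\infty)}\mathbb E\,\mathrm{KL}(p\mid\hat p)\le C\Psi+\frac{2s\log d}n .$$
*The last term is $O(\Psi)$ if $\log d=O(n^{1/(r+1)})$, in particular if $\Psi$ is bounded. Whether or not $G$ is known, uniformly consistent estimation is possible if and only if $d=o(n^{2r/(2r+1)})$ and $s=o(n^{r/(r+1)})$.*

For $r=2$ the comparison is as follows.

| | Edge term of the risk | Consistency: $d$ | Consistency: $s$ |
|---|---|---|---|
| [Janofsky, 2015], Legendre basis | $sn^{-1/2}\log(dn)$ for $s=O(n^{1/8})$ | $o(n^{1/2})$ | $o(n^{1/5}/\log n)$ |
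| [Janofsky, 2015], bounded basis | $sn^{-2/3}\log(dn)$ for $s=O(n^{1/4})$ | $o(n^{3/5})$ | $o((n/\log n)^{3/7})$ |
| Corollary 2.2 (optimal) | $sn^{-2/3}$ | $o(n^{4/5})$ | $o(n^{2/3})$ |

**Remark 2.3.** Corollary 2.2 also holds for potentials in ordinary Sobolev balls of $W_2^r([0,1]^{|S|})$, without boundary conditions. The proof of Theorem 2.1 uses only $|\phi_k|\le\sqrt2$, so we may take $\phi_k(x)=\cos(\pi(k-1)(x+1)/3)$. A potential $f_S$ extends with comparable Sobolev norm to a function compactly supported in $(-1,2)^{|S|}$. The cosine coefficients of the extension satisfy $\|\theta_S\|_r\le C\|f_S\|_{W_2^r}$. The lower bound persists because a Sobolev ball contains one of the ellipsoids of Section 1.2.

### 2.2.2 Exact Risk

For the constant we need a condition on the degree.

**Assumption 2.4.** One of the following holds.

1. $B<\infty$ and $\Delta\sqrt{\log n}=o(n^{\sigma/(2r+2)})$, where $\sigma=\min(r,2)$.
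2. $B=\infty$ and $\Delta=o(n^{\sigma/(2r+2)})$ for some $\sigma\in(0,2]$ with $\sigma<r-1$.

Neither case requires weak dependence or a lower bound on any density. The first keeps only the upper half of the marginal assumption in [Janofsky, 2015].

**Theorem 2.5.** *Suppose that $\Psi\to0$ and Assumption 2.4 holds. Then*
$$R_n(G,B)\ \sim\ \sup_{p\in\mathcal P(G,B)}\mathbb E\,\mathrm{KL}(p\mid\tilde p)\ \sim\ P_1\,d\,n^{-2r/(2r+1)}+P_2\,s\,n^{-r/(r+1)}.$$

In particular, not knowing the graph costs nothing, even in the constant. The degree condition cannot be dropped.

**Theorem 2.6.** *Let $G$ be a star with $s$ edges, where $s/n^{r/(2r+2)}\to\infty$ and $s\log n=o(n^{r/(r+1)})$. Then $\Psi\to0$, and for every $B\in(1,\infty]$,*
$$\liminf_{n\to\infty}R_n(G,B)/\Psi>1 .$$

**Remark 2.7.** For $1<r\le2$ and $B<\infty$, the two theorems place the transition at degree $n^{r/(2r+2)}$, up to a factor $\sqrt{\log n}$. For $r=2$ this is $n^{1/3}$.

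## 2.3 Discussion

The restrictions on $d$ and $s$ in [Janofsky, 2015] come from bounding the total truncation error in supremum norm. We replace truncation by independent centered noise on the coefficients. Such errors cannot line up as in Example 1.1.

The same idea gives the constant. Mixing lets us analyze Step 1 as though we had been handed a noisy copy of the true parameter, at a cost that is a small fraction of $\Psi$. The ratio of $p$ to this pilot density is close to one in every moment, so the problem becomes linear. What remains is to count the eigenvalues of one covariance matrix.

The degree enters the upper bound only in that count. If $p$ is nearly invariant under shifts of one coordinate by $1/m_2$, different factors decouple and the uniform density is least favorable. A hub with about $m_2^r$ neighbors can have a marginal that oscillates at frequency $2m_2$. Frequencies on the two sides of the cutoff $m_2$ then become correlated, and the risk rises.

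# 3 Conclusions

We have determined the minimax Kullback–Leibler rate for smooth pairwise densities on every graph where consistency is possible, and the exact constant up to a polynomial degree.

Our estimators are mixtures and require normalizing constants. We claim no efficient algorithm for them, and no new bound for the group-penalized maximum likelihood estimator. The exact constant is proved for cosine ellipsoids. Its value above the degree threshold remains open, as does the location of the threshold when $r>2$ or $B=\infty$.

# Appendix A. Proofs for Section 2

We begin with the standard bound for progressive mixtures.

**Lemma A.1** ([Barron, 1987; Catoni, 2004]). *For every probability measure $\rho$, the estimator (2.1) has risk at most*
$$\int\mathrm{KL}(p\mid q_\omega)\,\rho(d\omega)+\frac{\mathrm{KL}(\rho\mid\Pi)}{n+1}.$$

*Proof.* The terms in (2.1) are the successive conditional densities of $\bar q=\int q_\omega^{\otimes(n+1)}\Pi(d\omega)$. By convexity and the chain rule, the risk is at most $\mathrm{KL}(p^{\otimes(n+1)}\mid\bar q)/(n+1)$. Jensen's inequality gives $\log\bar q\ge\int\log q_\omega^{\otimes(n+1)}\rho(d\omega)-\mathrm{KL}(\rho\mid\Pi)$, and the claim follows. ∎

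We use three elementary facts to bound $\mathrm{KL}(\rho\mid\Pi)$. First, a graph with $s$ edges has prior probability at least $e^{-2s\log d-1}$. Second, for $0<v\le v'$,
$$\mathrm{KL}\big(N(y,v)\mid N(0,v')\big)\le\tfrac12\big(y^2/v'+\log(v'/v)\big).\tag{A.1}$$
Third, comparing each term with the integral over the cell $\prod_i((k_i-1)/m,k_i/m]$ gives, for $y>0$,
$$\sum_{k\in\mathbb N^\nu}\log\big(1+y(m/|k|)^{2\beta}\big)\le m^\nu\int_{\mathbb R_+^\nu}\log(1+y|u|^{-2\beta})\,du.\tag{A.2}$$
For $\beta\in[(1+r)/2,r]$, the integrands have a common integrable majorant. We also use $\min(1,t)\le2\log(1+t)$.

## A.1 Approximation Error

**Lemma A.2.** *Let $f_\theta$ be bounded, and let $\xi_a\sim N(0,v_a)$ be independent with $\sum_av_a<\infty$. For every density $p$,*
$$\mathbb E_\xi\,\mathrm{KL}(p\mid p_{\theta+\xi})\le\mathrm{KL}(p\mid p_\theta)+2\sum_av_a .$$

*Proof.* We have
$$\mathrm{KL}(p\mid p_{\theta+\xi})=\mathrm{KL}(p\mid p_\theta)-\mathbb E_pf_\xi+\log\mathbb E_{p_\theta}e^{f_\xi}.$$
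For each $x$, $f_\xi(x)$ is a centered Gaussian with variance at most $4\sum v_a$. So the middle term has mean zero. By Jensen's inequality, the last has mean at most $\log\mathbb E_{p_\theta}\mathbb E_\xi e^{f_\xi}\le2\sum v_a$. ∎

*Proof of Theorem 2.1.* Fix a factor $S$, and write $r=r_S$ and $\nu=|S|$. Choose
$$m=\big\lceil(1+n\|\theta_S\|_r^2)^{1/(2r+\nu)}\big\rceil,\qquad l=m\lceil2/(r-1)\rceil,\qquad j=\lfloor l(r-1)\rfloor .$$
Then $\beta=1+j/l$ lies in $[(1+r)/2,r]$ and $r-\beta\le1/m$, so $m^{-2\beta}\le3m^{-2r}$. The negative log prior probability of $(m,j,l)$ is at most $C(r)m$.

Let $\rho$ fix the graph $G$ and these integers for each factor. Under $\rho$, let $\vartheta=\theta+\xi$, with independent $\xi_{S,k}\sim N(0,\min(1,t_k)/n)$ and $t_k=(m/|k|)^{2\beta}$. By (A.1) and (A.2), the factor $S$ contributes at most
$$C(r)m+\tfrac32nm^{-2r}\|\theta_S\|_r^2+\tfrac12\sum_k\log(1+t_k)\le C(r)m^\nu$$
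to $\mathrm{KL}(\rho\mid\Pi)$. Its variances sum to at most $C(r)m^\nu/n$. The graph contributes at most $2s\log d+1$. Lemmas A.1 and A.2 now give the result. ∎

The exact constant requires a finer expansion.

**Lemma A.3.** *Let $X\sim p_0$, and let $U$ be an independent random function. Suppose $\mathbb Ee^{yU(x)}\le e^{y^2v/2}$ for all $x$ and all real $y$, where $v\le1$. Let $q\propto p_0e^U$. Write $W=O_*(\delta)$ if $(\mathbb E|W(X)|^j)^{1/j}\le C_j\delta$ for every $j\ge1$. Then, with absolute constants $C_j$,*
$$U=O_*(\sqrt v),\qquad\frac q{p_0}=1+(U-\mathbb E_{p_0}U)+O_*(v),\qquad\frac{p_0}q=1-(U-\mathbb E_qU)+O_*(v).$$

*Proof.* Bounds of type $O_*$ multiply by Hölder's inequality, and they are preserved by conditional expectation. The hypothesis gives $U=O_*(\sqrt v)$ and $e^{|U|}=O_*(1)$. Hence $e^{\pm U}=1\pm U+O_*(v)$.

The normalizer $z=\mathbb E_{p_0}e^U$ therefore equals $1+\mathbb E_{p_0}U+O_*(v)$. Also $1/z\le\mathbb E_{p_0}e^{-U}=O_*(1)$, so
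$$1/z=2-z+(z-1)^2/z=1-\mathbb E_{p_0}U+O_*(v).$$
Expand $q/p_0=e^U/z$ and $p_0/q=ze^{-U}$. Finally, $\mathbb E_qU-\mathbb E_{p_0}U=\mathbb E_{p_0}[(q/p_0-1)U]=O_*(v)$. ∎

We will also use $D(x,y)=x\log(x/y)-x+y$. Taylor's theorem and $\log t\le t-1$ give
$$\frac{(x-y)^2}{2\max(x,y)}\le D(x,y)\le\frac{(x-y)^2}{2\min(x,y)},\qquad D(x,y)\le\frac{(x-y)^2}y.\tag{A.3}$$

## A.2 Estimation Error

In this section and the next, $\Psi\to0$ and $p=p_\theta\in\mathcal P(G,B)$. Then $d+s\le n$ for large $n$. Put $N=dm_1+sm_2^2\asymp n\Psi$.

Fix $\eta$, and take $M_\nu=m_\nu$ and $\beta=\lfloor nr\rfloor/n$. All indices refer to the true graph. The cells in (A.2) of indices outside the band are disjoint from $(\epsilon,1/\epsilon]^\nu$. We can therefore fix $\epsilon$, depending on $\eta$ and $r$, so that for large $n$,
$$\sum_{a\notin\mathcal I}\log(1+t_a/\eta^2)\le\eta^2N.\tag{A.4}$$
The resulting $\lambda$ is an allowed tuning vector for large $n$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, $\epsilon$, $B$ and $\sigma$, but $C$ does not. We have $\sup_x|\Phi(x)|^2=O(N)$ and
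$$Q:=\sum_a\theta_a^2/t_a\le(1+o(1))L^2(dm_1^{-2r}+sm_2^{-2r})\le C\Psi.\tag{A.5}$$

Let $g=w^2$ and $T_p=\operatorname{cov}_p[\Phi]$. The function $g$ is nondecreasing and 1-Lipschitz, with $0\le g(t)\le\min(1,t)$. Lidskii's inequality bounds the $\ell_1$ distance between the ordered eigenvalues of two symmetric matrices by the trace norm of their difference [Bhatia, 1997, Chapter III]. So, for positive semidefinite $T,T'$,
$$|\operatorname{tr}g(T)-\operatorname{tr}g(T')|\le\|T-T'\|_{\rm tr}.\tag{A.6}$$

**Lemma A.4.** *With no condition on the degree,*
$$\mathbb E\,\mathrm{KL}(p\mid\tilde p)\le\frac{1+C\eta}2\Big(Q+\frac{\operatorname{tr}g(T_p)}n\Big)+C\eta\Psi+o(\Psi).$$

*Proof.* **The pilot.** Let $\rho$ fix the true graph and set $\vartheta=\theta+\xi$. The $\xi_a$ are independent centered Gaussians, independent of the data, with variances
$$v_a=\frac{t_a}{\eta^2n}\quad(a\in\mathcal I),\qquad v_a=\frac{\min(1,t_a/\eta^2)}n\quad(a\notin\mathcal I).$$
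By (A.1), (A.4) and (A.5),
$$\mathrm{KL}(\rho\mid\Pi)\le2s\log d+1+\tfrac12\eta^2(nQ+N)\le C\eta^2N+o(N).$$
Apply Lemma A.1 to Steps 2 and 3, each time conditionally on the earlier data. Step 3 costs at most $6(\log n)^2/n=o(\Psi)$. Since $n_2+1\ge\eta n$,
$$\mathbb E\,\mathrm{KL}(p\mid\tilde p)\le\mathbb E\,\mathrm{KL}(p\mid\hat q_{\theta+\xi})+C\eta\Psi+o(\Psi).\tag{A.7}$$

**Linearization.** Put $q=p_{\theta+\xi}$, $h=p/q-1$ and $b^*=(\theta_a/\sqrt{t_a})_{a\in\mathcal I}$. Lemma A.3 applies with $p_0=p$, $U=f_\xi$ and $v=4\sum v_a=O(\Psi)$. Writing $U'=\sum_{a\notin\mathcal I}\xi_a\phi_a$, it gives
$$h=\langle b^*-b,\bar\Phi\rangle+h_0,\qquad h_0=-(U'-\mathbb E_qU')+O_*(v).$$
By (A.4), the Gaussian variable $U'(x)$ has variance at most $8\eta^2N/n$. Since $q/p=1+O_*(\sqrt v)$, we obtain
$$\mathbb E_\xi\mathbb E_qh_0^2\le C\eta^2\Psi+o(\Psi),\qquad\mathbb E_\xi\mathbb E_qh^4=O(\Psi^2),\qquad\mathbb E_\xi\|p-q\|_1=o(1).\tag{A.8}$$

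**Bias.** Condition on $\xi$ and write $T=T_q$. For orthonormal eigenvectors $z_j$ of $T$ with eigenvalues $\lambda_j>0$, the functions $\chi_j=\lambda_j^{-1/2}\langle z_j,\bar\Phi\rangle$ are orthonormal in $L_2(q)$. So the operator $Wf=\sum_jw(\lambda_j)\mathbb E_q[f\chi_j]\chi_j$ satisfies $0\preceq W\preceq I$. Since
$$\mathbb EY=\mathbb E_q[h\bar\Phi]=T(b^*-b)+\mathbb E_q[h_0\bar\Phi],$$
we get
$$\mathbb E\hat h-h=\langle(w(T)-I)b^*,\bar\Phi\rangle+(W-I)h_0 .$$
Now $t(1-w(t))^2\le1$ and $|b^*|^2\le Q$. Hence $\|\mathbb E\hat h-h\|_{L_2(q)}\le\sqrt Q+\|h_0\|_{L_2(q)}$.

**Variance.** Using $g(t)/t\le1$ and then (A.6),
$$n_1\mathbb E\|\hat h-\mathbb E\hat h\|_{L_2(q)}^2=\operatorname{tr}\big(g(T)T^+T_p\big)\le\operatorname{tr}g(T_p)+2\|T_p-T\|_{\rm tr}.$$
Comparing first and second moments gives $\|T_p-T\|_{\rm tr}\le3\sup|\Phi|^2\,\|p-q\|_1$. By (A.8), this has mean $o(N)$. Averaging over $\xi$ and using (A.5) and (A.8),
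$$\mathbb E\|\hat h-h\|_{L_2(q)}^2\le Q+\frac{\operatorname{tr}g(T_p)}{n_1}+C\eta\Psi+o(\Psi).\tag{A.9}$$

**Clipping.** Since $\mathbb E_qh=0$ and $\log\mathbb E_q(1+u)\le\mathbb E_qu$, we have $\mathrm{KL}(p\mid\hat q_\vartheta)\le\mathbb E_qD(1+h,1+u)$. Where $|h|\le\eta$, clipping gives $|h-u|\le|h-\hat h|$. Elsewhere $|h-u|\le2|h|\le2h^2/\eta$. So (A.3) and $\eta\le1/3$ give
$$\mathrm{KL}(p\mid\hat q_\vartheta)\le\frac{\|\hat h-h\|_{L_2(q)}^2}{2(1-\eta)}+\frac6{\eta^2}\mathbb E_qh^4 .$$
Combine this with (A.7)–(A.9) and $n/n_1\le1+C\eta$. ∎

## A.3 The Covariance of the Sufficient Statistics

Extend $p$ and $\Phi$ evenly in each coordinate to the torus $(\mathbb R/2\mathbb Z)^d$, with normalized Lebesgue measure. This leaves $T_p$ unchanged. Let $p^{i,z}$ be $p$ with its $i$th argument shifted by $z$.

**Lemma A.5.** *Under Assumption 2.4, $\|p^{i,z}-p\|_1^2=O((\Delta+1)|z|^\sigma)$, uniformly in $i$ and $z$.*

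*Proof.* A shift preserves the normalizing constant. With $\mu_a=\mathbb E_p\phi_a$, the addition formula for cosines gives
$$\mathrm{KL}(p\mid p^{i,z})+\mathrm{KL}(p\mid p^{i,-z})=\sum_{S\ni i}\sum_k2(1-\cos\pi k_iz)\,\theta_{S,k}\,\mu_{S,k}.$$
Since $\sigma\le2$, we have $1-\cos y\le2|y|^\sigma$. By Pinsker's inequality, it suffices to show that $\sum_k|k|^\sigma|\theta_{S,k}\mu_{S,k}|=O(1)$.

In case 1, Bessel's inequality gives $\sum_k\mu_{S,k}^2\le\int p_S^2\le B$. As $\sigma\le r$, the sum is at most $L\sqrt B$. In case 2, it is at most $2L(\sum_k|k|^{2\sigma-2r})^{1/2}$, which is finite because $\sigma<r-1$. ∎

**Lemma A.6.** *Under Assumption 2.4, $\operatorname{tr}g(T_p)\le\gamma_1dm_1+\gamma_2sm_2^2+o(N)$.*

*Proof.* **Smoothing.** Since $\Delta+1=o(m_2^\sigma)$, we can choose integers $J=o(m_2)$ with $(\Delta+1)J^{-\sigma}\to0$. The Jackson kernel is an even probability density on the circle that is a trigonometric polynomial of degree at most $J$ and has second moment $O(J^{-2})$ [DeVore and Lorentz, 1993, Chapter 7]. Let $K_i$ be convolution with it in coordinate $i$. By Lemma A.5,
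$$\delta_n:=\max_i\|K_ip-p\|_1\to0.$$

Put $p^{(0)}=p$, $p^{(i)}=K_ip^{(i-1)}$ and $p'=p^{(d)}$. The $K_i$ are commuting $L_1$ contractions, so $\|p^{(i)}-p^{(i-1)}\|_1\le\delta_n$. These two laws have the same marginal on the coordinates other than $i$. Coupling their conditional laws maximally changes only coordinate $i$, and does so with probability at most $\delta_n$.

Composing the $d$ couplings gives $X\sim p$ and $X'\sim p'$ with $\mathbb P(X_i\ne X_i')\le\delta_n$ for every $i$. Each entry of $\Phi$ involves at most two coordinates, so $\mathbb E|\Phi(X)-\Phi(X')|^2=O(N\delta_n)$. By Cauchy–Schwarz,
$$\|T_p-T_{p'}\|_{\rm tr}\le2\sup|\Phi|\,\big(\mathbb E|\Phi(X)-\Phi(X')|^2\big)^{1/2}=o(N).$$
By (A.6), we may replace $p$ by $p'$.

**Separating the factors.** The density $p'$ has degree at most $J$ in each variable, while all frequencies in the band exceed $J$ for large $n$. Hence $\mathbb E_{p'}\Phi=0$. For two distinct factors, some coordinate belongs to exactly one of them, so their statistics are orthogonal under $p'$. Thus $T_{p'}$ is block diagonal. The block of a factor $S$ has entries
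$$(T_S)_{kl}=\sqrt{t_kt_l}\;c(k-l),\qquad c(j)=\mathbb E_{p'}\prod_{i\in S}\cos(\pi j_iX_i).$$
By evenness, the $c(j)$ are the Fourier coefficients of $p'_S$. They vanish if some $|j_i|>J$, and $c(0)=1$. With $\nu=|S|$ and $m=m_\nu$, it remains to prove $\operatorname{tr}g(T_S)\le(\gamma_\nu+o(1))m^\nu$, uniformly in $S$.

**One factor.** Choose integers $H$ with $J=o(H)$ and $H=o(m_2)$. Tile $\mathbb N^\nu$ by cubes of side $H$. Delete each index that lies in the last $J$ positions of its cube in some coordinate. This removes $O(m^\nu J/H)=o(m^\nu)$ indices of the band. By Cauchy interlacing and $0\le g\le1$, each deletion lowers $\operatorname{tr}g$ by at most one. The remaining matrix is block diagonal over the cubes.

Within a cube, the remaining indices satisfy $|k_i-l_i|<H-J$. So $(c(k-l))$ is a principal submatrix of the circulant matrix on $(\mathbb Z/H\mathbb Z)^\nu$ with entries $\sum_{j\equiv k-l}c(j)$. The eigenvalues of this circulant are
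$$\lambda_y=p'_S(2y/H)\ge0,\qquad y\in\{0,\dots,H-1\}^\nu,$$
and their average is $c(0)=1$. Let $\bar t$ be the largest $t_k$ in the block. By monotonicity of eigenvalues and interlacing, the block contributes at most $\sum_yg(\bar t\lambda_y)$.

The cube meets the band and $H=o(m)$. Hence $\bar t\le(1+o(1))(m/|u|)^{2r}$ at every point $u$ of the corresponding solid cube. Summing over the cubes and rescaling the integral,
$$\begin{aligned}\operatorname{tr}g(T_S)&\le o(m^\nu)+H^{-\nu}\sum_y\int_{\mathbb R_+^\nu}g\big((1+o(1))\lambda_y(m/|u|)^{2r}\big)\,du\\&=o(m^\nu)+(1+o(1))\,\gamma_\nu m^\nu\,H^{-\nu}\sum_y\lambda_y^{\nu/(2r)}.\end{aligned}$$
Since $\nu/(2r)<1$, Jensen's inequality bounds the last average by one. ∎

## A.4 Lower Bounds

Fix $\eta\in(0,1/2)$. Let $\zeta_1,\zeta_2,\dots$ be independent, with a common smooth, symmetric, compactly supported density. We require variance at most $1-\eta$ and Fisher information at most $1+2\eta$. A smooth truncation of $N(0,1-\eta)$ far in the tails has these properties.

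**Lemma A.7.** *For each $n$, let $u_j$ be finitely many functions that are centered and orthonormal in $L_2(p_0)$, and bounded uniformly in $j$ and $n$. Let $\tau_j>0$ with $v=\sum\tau_j^2\to0$. Put $F=\sum\tau_j\zeta_ju_j$ and $p_\zeta\propto p_0e^F$. If $p_\zeta\in\mathcal P(G,B)$ with probability tending to one, then*
$$R_n(G,B)\ge\frac1{2(1+2\eta)}\sum_j\frac{\tau_j^2}{1+n\tau_j^2}-o(v).$$

*Proof.* Draw $\zeta$, and then draw the data from $p_\zeta$. Let $\mathbb E'$ denote expectation conditional on $p_\zeta\in\mathcal P(G,B)$. The Bayes estimator for KL loss is the posterior mean density. So, with $\ell=p_\zeta/p_0$ and $\bar\ell=\mathbb E'[\ell\mid\text{data}]$,
$$R_n(G,B)\ge\mathbb E'\mathbb E_{p_0}D(\ell,\bar\ell)\ge\tfrac12\mathbb E'\mathbb E_{p_0}\big[(\ell-\bar\ell)^2(1-|\ell-1|-|\bar\ell-1|)\big].$$
The second inequality uses (A.3) and $1/t\ge2-t$.

By Hoeffding's lemma, Lemma A.3 applies to $F$ with $v$ multiplied by a constant. It gives $\ell=1+F+O_*(v)$. This also holds under $\mathbb E'$, because the conditioning event has probability tending to one. Taking posterior means, $\bar\ell=1+\sum\hat b_ju_j+O_*(v)$, where $\hat b_j=\mathbb E'[\tau_j\zeta_j\mid\text{data}]$. Both $\ell-1$ and $\bar\ell-1$ are $O_*(\sqrt v)$. Hence
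$$R_n(G,B)\ge\tfrac12\mathbb E'\sum_j(\hat b_j-\tau_j\zeta_j)^2-O(v^{3/2}).$$
The sum is always $O(v)$, since the $\zeta_j$ are bounded. So replacing $\mathbb E'$ by $\mathbb E$ changes the bound by $o(v)$.

The van Trees inequality states that the Bayes squared error for a scalar parameter is at least the reciprocal of the mean Fisher information of the data plus that of the prior [Gill and Levit, 1995]. Apply it to $\tau_j\zeta_j$ with the other coordinates fixed, and average using Jensen's inequality:
$$\mathbb E(\hat b_j-\tau_j\zeta_j)^2\ge\Big(n\,\mathbb E\operatorname{var}_{p_\zeta}[u_j]+\frac{1+2\eta}{\tau_j^2}\Big)^{-1}.$$
Finally, $\mathbb E\operatorname{var}_{p_\zeta}[u_j]\le1+\|u_j\|_\infty^2\,\mathbb E\|p_\zeta-p_0\|_1=1+o(1)$. ∎

The next lemma checks membership in the class. We write $\|F_S\|_r$ for the norm of the coefficients of $F_S$.

**Lemma A.8.** *Let $d+s\le n$. For each factor $S$, with $\nu=|S|$, let $F_S=\sum\tau_j\zeta_ju_j(x_S)$ have $O(m_\nu^\nu)$ terms and $\tau_j^2=O(1/n)$. Suppose each $u_j$ is a combination, with bounded coefficients, of at most two functions $\phi_{S,k}$ with $|k|=O(m_\nu)$, and no $k$ is used twice. Then, with probability tending to one, all factors satisfy*
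$$\|F_S\|_r^2\le\mathbb E\|F_S\|_r^2+o(1),\qquad\|F_S\|_\infty=O\big(m_2^{-r}\sqrt{\log n}\big).$$

*Proof.* The quantity $\|F_S\|_r^2$ is a sum of $O(m_\nu^\nu)$ independent terms of size $O(m_\nu^{2r}/n)=O(m_\nu^{-\nu})$. By Hoeffding's inequality, it exceeds its mean by $m_\nu^{-\nu/4}$ with probability $\exp(-\Omega(m_\nu^{\nu/2}))$.

For each $x$, $F_S(x)$ is sub-Gaussian with variance proxy $O(m_\nu^\nu/n)=O(m_2^{-2r})$. Also $F_S$ is $O(n)$-Lipschitz. Take a union bound over the factors and over a grid of mesh $n^{-2}$. ∎

**Lemma A.9.** *Let $\Psi\to0$. If $B=\infty$, or if $\Delta\sqrt{\log n}=o(m_2^r)$, then $R_n(G,B)\ge(1-o(1))\Psi$.*

*Proof.* Take $p_0=1$. For each factor $S$, with $\nu=|S|$, use the functions $\phi_{S,k}$ with $\eta m_\nu<|k|<m_\nu$ and Pinsker's variances
$$\tau_{S,k}^2=n^{-1}\big((m_\nu/|k|)^r-1\big).$$
Then $v=O(\Psi)$. Riemann sums, (1.1) and (1.2) give $\mathbb E\|F_S\|_r^2\le(1-\eta+o(1))L^2$. By Lemma A.8, all smoothness constraints hold with probability tending to one.

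At most $2\Delta+2$ factors meet a given factor $S$. So the conditional density of $X_S$ given the other variables is at most $\exp\{(4\Delta+4)\max_{S'}\|F_{S'}\|_\infty\}$. Under the degree condition, this is $1+o(1)$ with probability tending to one, and the marginal constraints hold too.

Lemma A.7 now applies. Each factor contributes
$$\sum_k\frac{\tau_{S,k}^2}{1+n\tau_{S,k}^2}\sim\frac{m_\nu^\nu}n\int_{u\in\mathbb R_+^\nu,\ \eta<|u|<1}(1-|u|^r)\,du .$$
As $\eta\to0$, the integral tends to $\gamma_\nu(1+\nu/(2r))$ by (1.1). The claim follows from (1.2). ∎

*Proof of Corollary 2.2.* The bound for $\hat p$ follows from Theorem 2.1. Fixing $G$ in the prior removes the term in $\log d$, which gives $R_n(G,\infty)\le C\Psi$.

Lemma A.9 holds along every sequence of pairs $(n,G)$ with $\Psi\to0$. So there is $\psi_0>0$ such that $\Psi\le\psi_0$ implies $R_n(G,\infty)\ge\Psi/2$.

Passing to a subgraph does not increase $R_n(G,\infty)$. Indeed, one can append independent uniform coordinates to the data and then marginalize the estimate. Choose $n_0$ so that for $n\ge n_0$ each factor contributes at most $\psi_0/2$ to $\Psi$. If $n\ge n_0$ and $\Psi>\psi_0$, delete edges and then vertices until $\Psi\in(\psi_0/2,\psi_0]$. This shows $R_n(G,\infty)\ge\psi_0/4$. For $n<n_0$, use $R_n\ge R_{n_0}\ge c$. ∎

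*Proof of Theorem 2.5.* Lemmas A.4 and A.6, with (A.5) and (1.2), give
$$\sup_{p\in\mathcal P(G,B)}\mathbb E\,\mathrm{KL}(p\mid\tilde p)\le(1+C\eta+o(1))\Psi.$$
The estimator $\tilde p$ does not depend on $\eta$, so we may let $\eta\to0$. Lemma A.9 gives the matching lower bound. ∎

*Proof of Theorem 2.6.* Label the hub $0$, and put $m=m_2$, $M=2m$ and $\kappa=\gamma_2/r$. Since $d=s+1$, (1.2) gives
$$L^2\sim\frac{\kappa m^{2r+2}}n,\qquad\Psi\sim(\gamma_2+\kappa)\frac{sm^2}{2n}\to0.\tag{A.10}$$

**An oscillating hub.** Let $s_0=\lceil M^r\rceil=o(s)$. For a small fixed $\delta\in(0,L/2]$, define
$$p_0(x)\propto\exp\Big\{\delta\sum_{j=1}^{s_0}\big(1+M^{-r}\phi_M(x_0)\big)\phi_1(x_j)\Big\}.$$
Its potentials satisfy the smoothness constraints for large $n$. Call the other $s-s_0$ leaves *free*. Under $p_0$ they are uniform and independent of everything else.

Let $\Lambda(y)=\log\int e^{y\phi_1}$, so that $\Lambda'(\delta)>0$. The density of the hub is proportional to
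$$\exp\{s_0\Lambda(\delta+\delta M^{-r}\phi_M(x_0))\}\ \propto\ \exp\{\delta\Lambda'(\delta)\phi_M(x_0)+o(1)\},$$
uniformly in $x_0$. Hence $\mu=\mathbb E_{p_0}\cos(\pi MX_0)$ has a positive limit. If $B<\infty$, take $\delta$ so small that the hub density and the conditional densities of the leaves are at most $B^{1/3}$.

The hub density is a function of $\cos(\pi Mx_0)$, so its cosine coefficients vanish off the multiples of $M$. For $1\le k,k'<M$, this gives
$$\mathbb E_{p_0}[\phi_k(X_0)\phi_{k'}(X_0)]=1\{k=k'\}+\mu\,1\{k+k'=M\}.\tag{A.11}$$

**Additional directions.** Let $\Omega$ be a fixed open square, of area $|\Omega|$, inside $\{u\in\mathbb R_+^2:u_1<1<|u|\}$. For each free leaf $j$, take the functions
$$\begin{aligned}&\phi_k(x_0)\phi_l(x_j),&&\eta m<|(k,l)|<m,\\&\frac{\phi_k(x_0)+\phi_{M-k}(x_0)}{\sqrt{2+2\mu}}\,\phi_l(x_j),&&(k,l)\in m\Omega.\end{aligned}$$
The two index sets are disjoint, and $k<M/2$ in both. By (A.11), all these functions are centered and orthonormal in $L_2(p_0)$. A function of the second kind has squared $\|\cdot\|_r$ norm
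$$\frac{|(k,l)|^{2r}+|(M-k,l)|^{2r}}{2(1+\mu)}.$$
Choose $\Omega$ so close to $(1,0)$ that this is at most $(1-c_1)m^{2r}$ for large $n$, with a fixed $c_1\in(0,1)$.

**The prior.** For a small fixed $y>0$, set $\alpha=(1-c_1)y|\Omega|/\kappa<1$. Give the functions of the first kind
$$\tau^2=(1-\alpha)n^{-1}\big((m/|(k,l)|)^r-1\big),$$
and give those of the second kind $\tau^2=y/n$. Then $v=O(\Psi)$. Each free edge satisfies
$$\mathbb E\|F_S\|_r^2\le(1-\eta+o(1))\frac{m^{2r+2}}n\big((1-\alpha)\kappa+(1-c_1)y|\Omega|\big)=(1-\eta+o(1))L^2 .$$
By Lemma A.8, with probability tending to one the smoothness constraints hold and $s\max_S\|F_S\|_\infty^2=o(1)$.

Since $\int F_S\,dx_j=0$, on this event $1\le\int e^{F_S}dx_j\le1+\|F_S\|_\infty^2$. So passing from $p_0$ to $p_\zeta$ multiplies the hub density, and the conditional density of each leaf, by $1+o(1)$. Thus $p_\zeta\in\mathcal P(G,B)$ with probability tending to one.

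**The gain.** For $z=|u|^{-r}-1\ge0$,
$$\frac{(1-\alpha)z}{1+(1-\alpha)z}\ge\frac z{1+z}-\frac\alpha{1-\alpha}\,\frac z{(1+z)^2}=(1-|u|^r)-\frac\alpha{1-\alpha}|u|^r(1-|u|^r).$$
Apply Lemma A.7, pass to Riemann integrals, and let $\eta\to0$. By (1.1),
$$\liminf_{n\to\infty}\frac{2nR_n(G,B)}{sm^2}\ge\gamma_2+\kappa+y|\Omega|\Big(\frac1{1+y}-\frac{1-c_1}{1-\alpha}\Big).$$
As $y\to0$, the term in parentheses tends to $c_1>0$. So the right side exceeds $\gamma_2+\kappa$ for small $y$, and (A.10) completes the proof. ∎
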